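# Finite termination and optimal perturbations of methods for solving stochastic feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barshad, Reich and Zaslavski proved that, outside a σ-porous set of stochastic feasibility problems, consistent or not, long products of the mean operators are almost constant. We ask how many factors are needed after the best perturbation of size $r$, and whether the products can be made exactly constant. For nonexpansive mappings into a bounded convex body in a Hilbert space, and for small $r$ and $\varepsilon$, we find the order of the worst-case number of factors needed for accuracy $\varepsilon$. For consistent problems it is $1/r$. For arbitrary problems it is $r^{-1}\log(1/\varepsilon)$ in finite dimensions, but $r^{-1}\log(1/\max\{r,\varepsilon\})$ in infinite dimensions. In this setting, finitely terminating methods are dense if and only if the space is infinite-dimensional. We also show that, for self-mappings of a bounded convex body in any Banach space, small perturbations which commute with averaging cannot give a worst-case rate faster than exponential.

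**Mathematics Subject Classification (2010):** 47H09, 47J25, 46C05, 54E52, 90C48.

**Keywords:** Finite termination, generic convergence, infinite product, nonexpansive mapping, stochastic feasibility problem.

## 1. Introduction and background

A stochastic feasibility problem asks for a point which is fixed by almost every member of a measurable family of mappings. We study how much a small perturbation can accelerate the iterative methods associated with such problems. The answer turns out to depend on whether the problem has a solution and, in general, on whether the dimension is finite.

We first describe the spaces of [2]. Throughout the paper, $X$ is a real Banach space, $F\subset X$ is a closed convex set of diameter $D\in(0,\infty)$, $F\subset K\subset X$, and $(\Omega,\mathcal A,\mu)$ is a probability space. We call $F$ a *convex body* if its interior is nonempty. Closed balls are denoted by $B(x,r)$. Let $\mathcal N$ be the set of nonexpansive mappings $K\to F$, with the metric
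$$\rho(A,S):=\sup_{x\in K}\|Ax-Sx\|.$$
A set $\mathcal S\subset\mathcal N$ is *$r$-dense* if every $A\in\mathcal N$ satisfies $\rho(A,S)\le r$ for some $S\in\mathcal S$. Replacing one factor at a time gives
$$\rho(A_n\cdots A_1,\,S_n\cdots S_1)\le\sum_{i=1}^n\rho(A_i,S_i).\tag{1.1}$$

Let $\mathcal N_\Omega$ consist of the families $T:\Omega\to\mathcal N$ for which $\omega\mapsto T(\omega)x$ is strongly measurable for every $x\in K$. The *mean* $\widetilde T\in\mathcal N$ is given by $\widetilde Tx:=\int_\Omega T(\omega)x\,d\mu(\omega)$. We regard each element of $\mathcal N$ as a constant family. The set $\mathcal M_\Omega$ of sequences $\mathbf T=\{T_j\}_{j=1}^\infty$ in $\mathcal N_\Omega$ carries the complete pseudo-metric
$$\rho(\mathbf T,\mathbf S):=\sup_j\rho(\widetilde T_j,\widetilde S_j).$$
We call $\mathbf T$ *consistent* if there is $z\in K$ such that $T_j(\omega)z=z$ for all $j$ and almost all $\omega$.

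For $\mathcal S\subset\mathcal N$ and $\mathbf T\in\mathcal M_\Omega$, put
$$d_n(\mathcal S):=\sup\{\operatorname{diam}S_n\cdots S_1(K):S_1,\dots,S_n\in\mathcal S\},\qquad d_n(\mathbf T):=d_n(\{\widetilde T_j:j\ge1\}).$$
These numbers do not increase with $n$. We say that $\mathbf T$ is *finitely terminating* if $d_n(\mathbf T)=0$ for some $n$. From step $n$ on, the iterate then depends only on the last $n$ operators applied.

Generic convergence for stochastic feasibility problems was studied in [6] and [1], following work on powers [4] and on infinite products [11]. Theorem 2.1 of [2] states that $d_n(\mathbf T)\to0$ outside a σ-porous subset of $\mathcal M_\Omega$. Its proof replaces each $T_j(\omega)$ by
$$(1-\gamma)T_j(\omega)+\gamma z,\qquad\text{where } z\in F,\ 0<\gamma<1.\tag{1.2}$$
It shows that after a perturbation of size $r$, a number of steps of order $k/r$ gives accuracy $1/k$. The estimate is the same for consistent and inconsistent problems. This leads to our question: is (1.2) the best perturbation, or can another one force finite termination, even for an inconsistent problem?

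Finitely convergent methods are known for consistent convex feasibility problems; see [8]. For inconsistent stochastic problems, convergence to invariant measures is studied in [7]. Making a nonexpansive mapping constant near the points of a separated set is a known device [5, Section 3]. The difficulty here is to find one separated set which all the perturbed mappings preserve. We are not aware of earlier results on the density of finite termination in the inconsistent case, or on the optimal number of steps.

Section 2 contains our results. Section 3 is devoted to the infinite-dimensional construction, and the proofs are completed in Section 4.

## 2. Statements of the main results

For $r>0$ and $\varepsilon\ge0$, let $N(r,\varepsilon)$ be the least $n\ge1$ with the following property: for every $\mathbf T\in\mathcal M_\Omega$ there is $\mathbf S\in\mathcal M_\Omega$ such that $\rho(\mathbf T,\mathbf S)\le r$ and $d_n(\mathbf S)\le\varepsilon$. If there is no such $n$, put $N(r,\varepsilon)=\infty$. Define $N_c(r,\varepsilon)$ in the same way, using only consistent $\mathbf T$.

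**Theorem 2.1.** *Let $X$ be a Hilbert space and let $F$ be a convex body. There is $r_0>0$ such that, for $0<r\le r_0$ and $0\le\varepsilon\le r_0$,*
$$N_c(r,\varepsilon)\asymp\frac1r,\qquad N(r,\varepsilon)\asymp\begin{cases}\dfrac1r\log\dfrac1\varepsilon&\text{if }\dim X<\infty,\\[3mm]\dfrac1r\log\dfrac1{\max\{r,\varepsilon\}}&\text{if }\dim X=\infty.\end{cases}$$
*Here $\log(1/0)=\infty$, and $r_0$ and the constants implicit in $\asymp$ depend only on $D$ and on the radius of a ball contained in $F$.*

The main ingredient is the following theorem, in which one semigroup serves all problems at once.

**Theorem 2.2.** *Let $X$ be an infinite-dimensional Hilbert space and let $F$ contain a closed ball of radius $b$. For each $r\in(0,b]$ there is an $r$-dense set $\mathcal S\subset\mathcal N$, closed under composition, such that every product of at least*
$$C_0\,\frac Dr\log\frac Dr$$
*elements of $\mathcal S$ is a constant mapping. The constant $C_0$ is absolute.*

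Our lower bounds hold in Banach spaces. Two of them use the following assumption.

**(H)** The set $F$ contains a closed ball of radius $b>0$, and there is $P\in\mathcal N$ with $Px=x$ for all $x\in F$.

Such a $P$ exists if $K=F$ or if $X$ is a Hilbert space.

**Theorem 2.3.** (i) *Let $F$ contain a segment of length $2b>0$. There is $\mathbf T\in\mathcal M_\Omega$ such that, whenever $r>0$ and $\rho(\mathbf T,\mathbf S)\le r$,*
$$d_n(\mathbf S)\ge b\,2^{-4rn/b}-8r,\qquad n=1,2,\dots$$

(ii) *Assume* (H) *and $\dim X<\infty$. There is $\mathbf T\in\mathcal M_\Omega$ with finitely many distinct terms such that, whenever $0<r\le b/8$ and $\rho(\mathbf T,\mathbf S)\le r$,*
$$d_n(\mathbf S)\ge\frac b{18}\,9^{-16rn/b},\qquad n=1,2,\dots$$

The constants in (ii) do not depend on the dimension. Nevertheless, Theorem 2.2 shows that the conclusion fails in infinite-dimensional Hilbert spaces.

The perturbation (1.2) commutes with averaging, so it can be applied to each $T_j(\omega)$ without knowledge of $\mu$. Any rule $\mathcal N\to\mathcal N$ which commutes with finite weighted averages has a convex range. Under (H), the next theorem therefore shows that (1.2) is optimal among such rules in the worst case, up to the constants in the exponential rate.

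**Theorem 2.4.** *Assume* (H) *and let $0<r\le b/1000$. Every convex $r$-dense set $\mathcal C\subset\mathcal N$ satisfies*
$$d_n(\mathcal C)\ge\frac b{300}\,3^{-2000rn/b},\qquad n=1,2,\dots$$

Finally, the dimension is reflected in the behavior of a generic method.

**Theorem 2.5.** *Let $X$ be a Hilbert space and let $F$ be a convex body. The following are equivalent.*

(a) $\dim X=\infty$.

(b) *The finitely terminating sequences are dense in $\mathcal M_\Omega$.*

(c) *For every sequence $\{\varphi_n\}$ of positive numbers, the set of $\mathbf T$ such that $d_n(\mathbf T)<\varphi_n$ for infinitely many $n$ is residual in $\mathcal M_\Omega$.*

## 3. Auxiliary results

To prove Theorem 2.2 we let each iterate carry a short record of its past. Lemma 3.1 makes room for the record by erasing a small tail of every vector. Lemma 3.2 writes the record into that room with almost no loss in Lipschitz constants. Lemma 3.3 uses the records to build a common invariant set.

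The use of remote coordinates to separate images is familiar from infinite-dimensional topology [12], where no Lipschitz control is needed. The record itself lists the present positions of orbits started at different past times, an idea borrowed from coupling from the past [10].

We use the Kirszbraun–Valentine theorem [13]: a Lipschitz mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant. If its values lie in $F$, then composing with the metric projection gives an extension with values in $F$.

Let $V$ be a Hilbert space with norm $|\cdot|$, and let $H=L^2((0,1);V)$. For $x\in H$ put
$$\tau_x(t):=\Big(\int_t^1|x(s)|^2ds\Big)^{1/2}.$$
This function is continuous and nonincreasing, and $|\tau_x-\tau_y|\le\|x-y\|$. The substitution $s=\tau_x(t)$ gives, for Borel functions $g\ge0$,
$$\int_0^1g(\tau_x(t))|x(t)|^2dt=\int_0^{\|x\|}g(s)\,2s\,ds.\tag{3.1}$$

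**Lemma 3.1.** *Let $\delta>0$ and put*
$$w_x:=\min\{1,\sqrt{\delta/\tau_x}\},\qquad\Phi x:=(1-w_x)x,$$
*with $w_x=1$ where $\tau_x=0$. Then $\Phi:H\to H$ is nonexpansive and $\|\Phi x-x\|^2\le2\delta\|x\|$.*

*Proof.* The last inequality follows from (3.1) and $w_x^2\le\delta/\tau_x$.

For $x,h\in H$ put $I(t)=\int_t^1|x||h|$ and $k_{x,h}=|x|I/\tau_x^2$, with $k_{x,h}=0$ where $\tau_x=0$. We need the following form of Hardy's inequality:
$$\int_0^1w_xk_{x,h}^2\le4\int_0^1w_x|h|^2.\tag{3.2}$$
Let $\eta>0$ and $k=|x|I/(\tau_x^2+\eta)$. The function $I^2/(\tau_x^2+\eta)$ is nonnegative and absolutely continuous, vanishes at $1$, and has derivative $k^2-2k|h|$. Hence $\int_a^1k^2\le2\int_a^1k|h|$ for every $a\in[0,1]$. Applying the Cauchy–Schwarz inequality and letting $\eta\downarrow0$, we obtain
$$\int_a^1k_{x,h}^2\le4\int_a^1|h|^2.$$
Since $w_x$ is nondecreasing, each set $\{w_x>s\}$, $0<s<1$, is an interval ending at $1$. Integration over $s$ yields (3.2).

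Now let $x_s=x+sh$ for $0\le s\le1$, and fix $t$. The function $s\mapsto w_{x_s}(t)$ is Lipschitz. Its derivative vanishes where $\tau_{x_s}(t)<\delta$. Almost everywhere else it satisfies
$$|\partial_sw_{x_s}(t)|\le\frac{w_{x_s}(t)}{2\tau_{x_s}(t)^2}\int_t^1|x_s||h|.$$
Therefore $|\Phi(x+h)(t)-\Phi x(t)|\le\int_0^1g_s(t)\,ds$, where
$$g_s=(1-w_{x_s})|h|+\tfrac12w_{x_s}k_{x_s,h}.$$
By the convexity of the square and (3.2),
$$\int_0^1g_s^2\le\int_0^1(1-w_{x_s})|h|^2+\frac14\int_0^1w_{x_s}k_{x_s,h}^2\le\|h\|^2.$$
Minkowski's integral inequality now gives $\|\Phi(x+h)-\Phi x\|\le\|h\|$. □

**Lemma 3.2.** *Let $X$ be an infinite-dimensional Hilbert space, $D=1$, $0<\gamma<1$ and $\beta=\gamma^8/192$. Let $V$ be a copy of $X$, with unit sphere $\mathbb S$. There are mappings $J:F\times\mathbb S\to X$ and $\Psi:F\to X$ such that, for all $x,y\in F$ and $v,v'\in\mathbb S$,*

(a) $\|J(x,v)-x\|\le\gamma^3$ *and* $\|J(x,v)-\Psi x\|\le\gamma^3$;

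(b) $\|\Psi x-\Psi y\|\le(1+\gamma^2)\|x-y\|$;

(c) $\|J(x,v)-J(y,v')\|^2\le(1+\gamma^2)^2\|x-y\|^2+\beta^2|v-v'|^2$;

(d) $\|J(x,v)-J(y,v')\|^2\ge\big(1-\tfrac12|v-v'|\big)\big(\|\Psi x-\Psi y\|^2+\beta^2|v-v'|^2\big)$.

*Proof.* The spaces $X$ and $H=L^2((0,1);V)$ have the same Hilbert dimension. Identify them by an affine isometry in such a way that $1\le\|x\|\le3$ on $F$. Take $\Phi$ from Lemma 3.1 with $\delta=\gamma^6/24$, so that $\beta=\gamma^2\delta/8$. For $x\in F$ define scalar functions
$$\psi_x:=(1-\tau_x/\delta)_+,\qquad c_x:=\sqrt6\,\delta^{-1}\psi_x|x|.$$
By (3.1), $\|c_x\|_{L^2}=1$.

At points where $\tau_x\le\tau_y$, write
$$\psi_x|x|-\psi_y|y|=(\psi_x-\psi_y)|x|+\psi_y(|x|-|y|),$$
and argue symmetrically elsewhere. This gives
$$\big|\psi_x|x|-\psi_y|y|\big|\le|x-y|+\frac{\|x-y\|}\delta\Big(|x|1_{\{\tau_x<\delta\}}+|y|1_{\{\tau_y<\delta\}}\Big).$$
Each of the two functions in parentheses has $L^2$-norm $\delta$. Since $3\sqrt6<8$,
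$$\|c_x-c_y\|_{L^2}\le8\delta^{-1}\|x-y\|.\tag{3.3}$$

Define
$$J(x,v):=\Phi x+\beta c_xv,\qquad\Psi x:=\Phi(J(x,v)).$$
Choose $s_x$ with $\tau_x(s_x)=\delta$. Then $c_x=0$ on $(0,s_x)$ and $\Phi x=0$ on $(s_x,1)$. It follows that $\tau_{J(x,v)}$ does not depend on $v$, and that it is at most $\beta\le\delta$ on $(s_x,1)$. Thus $\Phi$ erases the term $\beta c_xv$, and $\Psi x$ does not depend on $v$.

We also have $\|J(x,v)\|^2\le\|x\|^2-\delta^2+\beta^2\le9$. By Lemma 3.1, $\Phi$ moves both $x$ and $J(x,v)$ by at most $\sqrt{6\delta}=\gamma^3/2$. Since $\beta\le\gamma^3/2$, this proves (a).

Put $E=\|J(x,v)-J(y,v)\|$. By Lemma 3.1 and (3.3),
$$\|\Psi x-\Psi y\|\le E\le(1+\gamma^2)\|x-y\|,\tag{3.4}$$
which proves (b).

For (c) and (d), we may assume that $s_x\le s_y$. Put $q=\int_0^1c_xc_y\in[0,1]$. On $(0,s_y)$ we have $J(y,v')=J(y,v)$. On $(s_y,1)$ both $\Phi x$ and $\Phi y$ vanish, and
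$$|c_xv-c_yv'|^2=(c_x-c_y)^2+c_xc_y|v-v'|^2.$$
Consequently,
$$\|J(x,v)-J(y,v')\|^2=E^2+q\beta^2|v-v'|^2.\tag{3.5}$$
Together with (3.4), this proves (c).

The function $c_y$ has norm one and is supported in $(s_y,1)$, so
$$E\ge\beta\Big(\int_{s_y}^1(c_y-c_x)^2\Big)^{1/2}\ge\beta\int_{s_y}^1(c_y-c_x)c_y=\beta(1-q).$$
Hence
$$(1-q)\beta^2|v-v'|^2\le E\beta|v-v'|^2\le\tfrac12|v-v'|\big(E^2+\beta^2|v-v'|^2\big).$$
Now (d) follows from (3.5) and (3.4). □

**Lemma 3.3.** *Let $X$ be an infinite-dimensional Hilbert space, $D=1$, $B(z,b)\subset F$ and $0<\gamma\le b/7$. There are a nonempty set $\Lambda\subset F$ and a number $\eta\ge\gamma^{C_1}$, where $C_1$ is absolute, with the following property. For every nonexpansive $A:X\to F$ there is a $(1-2\gamma)$-Lipschitz mapping $S:X\to F$ which satisfies*
$$\sup_{x\in X}\|Sx-Ax\|\le7\gamma$$
*and maps each ball $B(p,\eta)$, $p\in\Lambda$, to a single point of $\Lambda$.*

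*Proof.* Note that $\gamma\le1/14$. Take $\beta$, $J$ and $\Psi$ from Lemma 3.2, and put $\theta=1-3\gamma$ and $\lambda=1-4\gamma$. Let $M\ge2$ be the least integer such that $4\lambda^{M-2}\le\gamma^4\beta\theta^M$. Set
$$\sigma:=\gamma^2\beta\theta^M,\qquad\eta:=\gamma^2\sigma,\qquad\text{so that}\quad4\lambda^{M-2}\le\eta.\tag{3.6}$$
Since $\lambda/\theta\le1-\gamma$, the integer $M$ is at most an absolute multiple of $\gamma^{-1}\log(1/\gamma)$. Since $\theta\ge e^{-4\gamma}$, it follows that $\eta\ge\gamma^{C_1}$ for an absolute $C_1$.

*Step 1: the set $\Lambda$.* Let $F'=(1-6\gamma)F+6\gamma z$. By convexity, $B(x,6\gamma b)\subset F$ for each $x\in F'$. Choose a dense subset $\Gamma$ of $F'$ which contains $z$ and whose cardinality is at most the Hilbert dimension of $X$. Let
$$\Sigma:=\{(x_1,\dots,x_M)\in\Gamma^M:\ \|x_{j+1}-x_j\|\le\lambda^{j-1}\text{ for }1\le j<M\}.$$
This set contains $(z,\dots,z)$.

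Choose an orthonormal family $\{e_\alpha\}$ in $V$ indexed by the strings $\alpha\in\bigcup_{j=0}^M\Gamma^j$. Choose $a_0,\dots,a_M\ge0$ with
$$\sum_{i=0}^Ma_i^2=1,\qquad2\sum_{i=j}^Ma_i^2=\gamma^4\theta^{2j}\quad(1\le j\le M).$$
For $\xi=(x_1,\dots,x_M)\in\Sigma$ put
$$v_\xi:=\sum_{j=0}^Ma_je_{(x_1,\dots,x_j)}\in\mathbb S,\qquad p_\xi:=J(x_M,v_\xi),$$
and let $\Lambda=\{p_\xi:\xi\in\Sigma\}$. By Lemma 3.2(a) and $\gamma^3\le6\gamma b$, we have $\Lambda\subset F$.

Let $\zeta=(y_1,\dots,y_M)\in\Sigma$ be different from $\xi$, and let $j$ be the first index at which they differ. Then
$$|v_\xi-v_\zeta|=\gamma^2\theta^j.\tag{3.7}$$
Put
$$Q:=\big(\|\Psi x_M-\Psi y_M\|^2+\beta^2|v_\xi-v_\zeta|^2\big)^{1/2}\ge\sigma.$$
Lemma 3.2(d) gives $\|p_\xi-p_\zeta\|\ge(1-\gamma^2)Q$. As $\eta\le\gamma^2Q$, we obtain
$$\|x-y\|\ge(1-3\gamma^2)Q\qquad\text{for }x\in B(p_\xi,\eta),\ y\in B(p_\zeta,\eta).\tag{3.8}$$
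In particular, these balls are pairwise disjoint. Denote their union by $U$.

*Step 2: the definition of $S$ on $U$.* Given $A$, put $A'=(1-6\gamma)A+6\gamma z$. By Lemma 3.2(b), the mapping $A'\Psi:F\to F'$ is $(1-5\gamma)$-Lipschitz. Choose any $f:\Gamma\to\Gamma$ with $\|fx-A'\Psi x\|\le\gamma\lambda^M/2$, and put
$$\xi^+:=(z,fx_1,\dots,fx_{M-1}).$$
Then $\xi^+\in\Sigma$. Indeed, $\|fx_1-z\|\le1$, and for $2\le j<M$,
$$\|fx_j-fx_{j-1}\|\le(1-5\gamma)\lambda^{j-2}+\gamma\lambda^M\le\lambda^{j-1}.$$
Define $Sx:=p_{\xi^+}$ for $x\in B(p_\xi,\eta)$.

By (3.6), the last entry of $\xi^+$ satisfies
$$\|fx_{M-1}-A'\Psi x_M\|\le\gamma\lambda^M/2+\lambda^{M-2}\le\eta/2.\tag{3.9}$$
Thus, for $\xi\ne\zeta$ as above,
$$\|fx_{M-1}-fy_{M-1}\|\le\theta\|\Psi x_M-\Psi y_M\|+\eta.$$
If $\xi$ and $\zeta$ first differ at index $j$, then $\xi^+$ and $\zeta^+$ agree in their first $j$ entries. Hence (3.7) gives $|v_{\xi^+}-v_{\zeta^+}|\le\theta|v_\xi-v_\zeta|$. By Lemma 3.2(c) and the triangle inequality in $\mathbb R^2$,
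$$\|p_{\xi^+}-p_{\zeta^+}\|\le(1+\gamma^2)(\theta Q+\eta)\le(1+\gamma^2)(\theta+\gamma^2)Q.$$
Moreover,
$$(1+\gamma^2)(\theta+\gamma^2)\le1-3\gamma+2\gamma^2\le(1-2\gamma)(1-3\gamma^2).$$
In view of (3.8), $S$ is $(1-2\gamma)$-Lipschitz on $U$.

For $x\in B(p_\xi,\eta)$, Lemma 3.2(a) and (3.9) give
$$\begin{aligned}\|Sx-A'x\|&\le\|p_{\xi^+}-fx_{M-1}\|+\|fx_{M-1}-A'\Psi x_M\|+\|\Psi x_M-p_\xi\|+\|p_\xi-x\|\\&\le2\gamma^3+\tfrac32\eta\le3\gamma^3.\end{aligned}\tag{3.10}$$

*Step 3: the extension.* Let $W=\{x\in X:\operatorname{dist}(x,U)\ge3\gamma^2\}$ and put $S=A'$ on $W$. For $x\in W$ and $y\in U$, inequality (3.10) yields
$$\|Sx-Sy\|\le(1-6\gamma)\|x-y\|+3\gamma^3\le(1-5\gamma)\|x-y\|.$$
So $S$ is $(1-2\gamma)$-Lipschitz on $U\cup W$. Extend it to a mapping $X\to F$ with the same constant.

Every $x\notin W$ lies within $3\gamma^2$ of a point of $U$, so $\|Sx-A'x\|\le6\gamma^2+3\gamma^3\le\gamma$. Since $\|A'x-Ax\|\le6\gamma$ for all $x$, the lemma is proved. □

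## 4. Proofs of the main results

*Proof of Theorem 2.2.* By scaling, we may assume that $D=1$. Apply Lemma 3.3 with $\gamma=r/7$. Let $\mathcal S$ be the set of all $(1-2\gamma)$-Lipschitz mappings $K\to F$ which send each set $B(p,\eta)\cap K$, $p\in\Lambda$, to a single point of $\Lambda$. This set is closed under composition. It is $r$-dense by Lemma 3.3, because every element of $\mathcal N$ extends to a nonexpansive mapping $X\to F$.

Fix $p\in\Lambda$, and let $n\ge2$ satisfy $(1-2\gamma)^{n-2}\le\eta$. For $S_1,\dots,S_n\in\mathcal S$, the point $p'=S_{n-1}\cdots S_1p$ belongs to $\Lambda$. For every $x\in K$ we have $\|S_1x-S_1p\|\le1$, and so
$$\|S_{n-1}\cdots S_1x-p'\|\le(1-2\gamma)^{n-2}\le\eta.$$
Therefore $S_n\cdots S_1x=S_np'$, independently of $x$.

The condition on $n$ holds whenever $n\ge2+C_1(2\gamma)^{-1}\log(1/\gamma)$. Since $\gamma=r/7$ and $r\le1/2$, this gives the asserted bound. □

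The three lower bounds share one idea. A perturbation of size $r$ needs about $1/r$ steps to move points a fixed distance. We therefore alternate long runs of a perturbed retraction with single steps which reposition the points.

*Proof of Theorem 2.3.* (i) We may assume that $r\le b/8$, since otherwise the bound is negative. After a translation, $F$ contains $\{tu:|t|\le b\}$ for some unit vector $u$. Choose $\phi\in X^*$ with $\|\phi\|=\phi(u)=1$, and let $\pi$ be the nearest point mapping of $\mathbb R$ onto $[-b,b]$. Let $\mathbf T$ enumerate the mappings
$$A_qx:=\pi(\phi(x)+q)\,u,\qquad q\in\mathbb Q.$$
Denote the corresponding means of $\mathbf S$ by $S_q$. Put $m=\lfloor b/(4r)\rfloor$, $G=S_0^m$ and $g(t)=\phi(G(tu))$. By (1.1), $|g(t)-t|\le b/4$ on $[-b,b]$.

Suppose that $x,y\in K$ and $\ell:=\phi(y-x)\in(0,2b]$. With $j=\lfloor2b/\ell\rfloor$ we have $j\ell\ge b$, so
$$g(-b+j\ell)-g(-b)\ge j\ell-b/2\ge j\ell/2.$$
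Hence some interval $[t,t+\ell]\subset[-b,b]$ satisfies $g(t+\ell)-g(t)\ge\ell/2$. Choose $q$ with $|\phi(x)+q-t|\le r$. Then $S_qx$ and $S_qy$ lie within $2r$ of $tu$ and $(t+\ell)u$, respectively. It follows that
$$\phi(GS_qy-GS_qx)+8r\ge\tfrac12(\ell+8r).$$

Start with $x=-bu$ and $y=bu$, and repeat this step. The successive values of $\ell$ never exceed $2b$, by nonexpansiveness. If $2^{1-k}b>8r$, they remain positive for $k$ steps, and we obtain
$$d_{k(m+1)}(\mathbf S)\ge2^{1-k}b-8r.$$
Otherwise this inequality is trivial. Now take $k=\lceil n/(m+1)\rceil\le4rn/b+1$.

(ii) We use a robust covering property, of the kind familiar from the theory of blenders [3], [9]. Let $\nu=\dim X$. Assume that $B(0,b)\subset F$, and put $U=B(0,b/2)$. Let $E$ be a maximal $b/8$-separated subset of $U$. Comparison of volumes shows that $E$ has at most $9^\nu$ elements.

Let $\mathbf T$ list, with repetitions, $P$ and the mappings $\frac12P+a$, $a\in E$. These belong to $\mathcal N$ because $2a\in F$. Choose corresponding means $S$ and $S_a$ of $\mathbf S$. Put $m=\lfloor b/(8r)\rfloor\ge b/(16r)$ and $W_a=S_aS^{m-1}$. By (1.1),
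$$\|W_ax-x/2-a\|\le b/8,\qquad x\in U.$$

Given $y\in U$, choose $a\in E$ with $\|y-a\|\le b/8$. The continuous mapping
$$x\mapsto x+2(y-W_ax)=2(y-a)+2(x/2+a-W_ax)$$
sends $U$ into itself. By Brouwer's theorem it has a fixed point, so $y\in W_a(U)$. Thus $U\subset\bigcup_{a\in E}W_a(U)$.

By induction, $U$ is covered by at most $9^{\nu k}$ sets of the form $W_{a_1}\cdots W_{a_k}(U)$. Each lies in a ball of radius $d_{km}(\mathbf S)$. Comparing volumes again, we find that $d_{km}(\mathbf S)\ge9^{-k}b/2$. Take $k=\lceil n/m\rceil\le16rn/b+1$. □

*Proof of Theorem 2.4.* Assume that $B(0,b)\subset F$. Choose $S\in\mathcal C$ with $\rho(S,P)\le r$. Put $m=\lfloor b/(1000r)\rfloor\ge b/(2000r)$ and $G=S^m$. By (1.1),
$$\|Gx-x\|\le b/1000,\qquad x\in F.\tag{4.1}$$
Call a pair $(x,x')\in F\times F$ *good* if
$$\|x\|\le b/2,\qquad0<\|x'-x\|\le b/100,\qquad\|Gx'-Gx\|\ge\tfrac12\|x'-x\|.$$
By (4.1), $(0,x')$ is good whenever $\|x'\|=b/100$. We claim that each good pair is mapped by some product of $m$ elements of $\mathcal C$ to a good pair at distance at least $\frac13\|x'-x\|$.

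Put $w=Gx'-Gx$, $u=w/\|w\|$ and $\ell=\frac{16}{17}\|w\|\le b/100$. Choose $Z_0,Z_1\in\mathcal C$ within $r$ of the constant mappings $-bu/4$ and $bu/4$, respectively. For $t\in[0,1]$ set
$$Z_t:=(1-t)Z_0+tZ_1,\qquad W_t:=\big(\tfrac{16}{17}S+\tfrac1{17}Z_t\big)S^{m-1}.$$
By convexity, $W_t$ is a product of $m$ elements of $\mathcal C$. Put $y_t=W_tx$ and $y_t'=W_tx'$. Then
$$\|y_t\|\le\tfrac{16}{17}\cdot\tfrac b2+\tfrac1{17}\cdot\tfrac b4+\tfrac b{1000}\le\tfrac b2.$$

We have $y_t=y_0+th$, where $\|17h-bu/2\|\le2r\le b/500$. Hence $L:=\|h\|\ge b/35$, and the unit vector $e=h/L$ satisfies $\|e-u\|\le1/125$. Since $(x,x')$ is good,
$$\|y_t'-y_t-\ell u\|\le\tfrac1{17}\|x'-x\|\le\ell/8.$$
Therefore
$$\|y_t'-y_t-\ell e\|\le\ell/7,\qquad0\le t\le1.\tag{4.2}$$

Let $j=\lfloor L/\ell\rfloor$, so that $j\ell\ge b/70$. By (4.1),
$$\|G(y_0+j\ell e)-Gy_0\|\ge j\ell-b/500\ge\tfrac67j\ell.$$
So for some $t=i\ell/L$ with $0\le i<j$, we have $\|G(y_t+\ell e)-Gy_t\|\ge6\ell/7$. For this $t$, inequality (4.2) gives
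$$\|Gy_t'-Gy_t\|\ge\tfrac57\ell,\qquad\tfrac67\ell\le\|y_t'-y_t\|\le\tfrac87\ell.$$
Also $\|y_t'-y_t\|\le\|x'-x\|$, so $(y_t,y_t')$ is good. Finally, $\frac67\ell\ge\frac67\cdot\frac8{17}\|x'-x\|\ge\frac13\|x'-x\|$. This proves the claim.

It follows that $d_{km}(\mathcal C)\ge3^{-k}b/100$. Take $k=\lceil n/m\rceil\le2000rn/b+1$. □

*Proof of Theorem 2.1.* Let $F$ contain a closed ball of radius $b$. Then (H) holds, with $P$ the metric projection.

Let $\mathbf T$ be consistent, with solution $z$. Then $z\in F$. We use a variant of the radial mapping in [5, Lemma 3.1]. Translate $z$ to the origin and put
$$Rx:=(1-r/\|x\|)_+\,x,\qquad R0:=0.$$
Then $R(F)\subset F$, $\|Rx-x\|\le r$ and $\|Rx\|=(\|x\|-r)_+$.

The mapping $R$ is nonexpansive. Indeed, let $\|y\|\le\|x\|$. If $\|y\|\le r$, then $\|Rx-Ry\|\le\|x\|-\|y\|$. If $\|y\|>r$, then
$$\|Rx-Ry\|\le\Big(1-\frac r{\|y\|}\Big)\|x-y\|+\frac r{\|y\|}\big(\|x\|-\|y\|\big)\le\|x-y\|.$$
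Put $S_j(\omega)=RT_j(\omega)$. Then $\rho(\mathbf T,\mathbf S)\le r$ and
$$\|\widetilde S_jx\|\le(\min\{D,\|x\|\}-r)_+,\qquad x\in K.$$
Thus every product of $\lceil D/r\rceil$ means of $\mathbf S$ maps $K$ to the original solution, and $N_c(r,\varepsilon)\le\lceil D/r\rceil$.

Conversely, the sequence $(P,P,\dots)$ is consistent. By (1.1), every $\mathbf S$ within $r$ of it satisfies $d_n(\mathbf S)\ge D-2nr$. Hence $N_c(r,\varepsilon)\ge(D-\varepsilon)/(2r)$.

For arbitrary $\mathbf T$, the perturbation (1.2) with $\gamma=r/D$ has size at most $r$ and gives $d_n\le De^{-rn/D}$. Therefore
$$N(r,\varepsilon)\le\Big\lceil\frac Dr\log\frac D\varepsilon\Big\rceil,\qquad 0<\varepsilon<D.\tag{4.3}$$
If $\dim X<\infty$, Theorem 2.3(ii) gives $N(r,0)=\infty$ and the matching bound
$$N(r,\varepsilon)\ge\frac b{16r}\log_9\frac b{18\varepsilon}.$$

Now let $\dim X=\infty$. Replace each $T_j$ by an element of the set $\mathcal S$ of Theorem 2.2 which lies within $r$ of $\widetilde T_j$. This gives
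$$N(r,\varepsilon)\le\Big\lceil C_0\frac Dr\log\frac Dr\Big\rceil$$
for all $\varepsilon\ge0$. We use this bound when $\varepsilon<r$, and (4.3) when $\varepsilon\ge r$. On the other hand, Theorem 2.3(i) gives
$$N(r,\varepsilon)\ge\frac b{4r}\log_2\frac b{9\max\{r,\varepsilon\}}.$$
For $r_0$ sufficiently small in terms of $b$ and $D$, these estimates prove the theorem. □

*Proof of Theorem 2.5.* Theorem 2.2 shows that (a) implies (b).

Assume (b). By (1.1), each $d_n$ is continuous on $\mathcal M_\Omega$. Hence the set
$$\mathcal F_k:=\{\mathbf T:d_n(\mathbf T)<\varphi_n\text{ for some }n\ge k\}$$
is open. It contains every finitely terminating sequence, so it is dense. The set in (c) equals $\bigcap_k\mathcal F_k$ and is therefore residual.

Finally, suppose that $\dim X<\infty$. Theorem 2.3(ii) with $r=b/8$ provides a ball in $\mathcal M_\Omega$ on which $d_n\ge\frac b{18}81^{-n}$ for all $n$. For $\varphi_n=100^{-n}$, the set in (c) misses this ball. By Baire's theorem it is not residual. Thus (c) implies (a). □

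**Remark 4.1.** For large $k$, the number of steps of order $k/r$ in the proof of [2, Lemma 3.1] can be replaced by one of order $r^{-1}\log k$, with holes of the same order $r/k$. Indeed, let $\gamma=r/(2D)<1$, and let $\mathbf S$ lie within $\gamma/(4k)$ of the sequence (1.2). Then $d_{n+1}(\mathbf S)\le(1-\gamma)d_n(\mathbf S)+\gamma/(2k)$, and hence
$$d_n(\mathbf S)\le D(1-\gamma)^{n-1}+\frac1{2k}.$$
By Theorem 2.3(i), the order $r^{-1}\log k$ is optimal for $r\le1/k$ in every Banach space.

**Remark 4.2.** As in [2], distances between problems are measured through their means. Theorem 2.2 is an existence statement about nearby mean operators, and Theorem 2.4 shows that, for small $r$, these cannot be selected by an affine rule. The proof of Theorem 2.2 uses both the Hilbert norm and the interior of $F$. We do not know which other infinite-dimensional spaces $X$ and sets $F$ make the finitely terminating sequences dense.
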